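# Universality classes for the √n-fluctuations of traces of random circulant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all real i.i.d. input sequences for which the traces of all powers $k\ge2$ of a suitably scaled circulant matrix have non-degenerate limiting fluctuations on the scale $\sqrt n$. The limits are Gaussian and, up to scaling, form a one-parameter family. The known variances $k!$ occur exactly when the input is centred and its truncated second moment satisfies $L(x^2)\sim L(x)$. For Student's $t_2$ input the variances are $k!-1$. In every class, and for polynomial test functions of degree $d\ge 2$ without constant or linear term, the convergence holds in total variation if the input law is not concentrated on a set of Hausdorff dimension at most $1/d$. This threshold is sharp for $x^d$.

## 1. Introduction and main results

A test function $f$ and a matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ define the linear statistic $\sum_j f(\lambda_j)$. For many random matrix models, the fluctuation of this statistic depends on only a few moments of the entries, and one would like to know where this universality ends. For Wigner matrices with heavy tails see [4, 5]. For sample correlation matrices, a necessary and sufficient condition is given in [13].

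For circulant matrices, Adhikari and Saha proved a central limit theorem (CLT) for Gaussian inputs in [1], and for independent inputs with bounded moments of all orders in [2]. Maurya and Saha [15] obtained a process version. Jana and Rani [12] treated inputs of unit variance whose higher moments grow with $n$. Here we impose no moment condition and ask: *for exactly which input laws does the theorem of [2] hold, and which other limits can appear on the same scale?*

Throughout, $X_0,X_1,\dots$ are independent copies of a non-degenerate real random variable $X$, and $b_n>0$. The circulant matrix with input sequence $\{X_i/b_n\}$ is
$$C_n=\frac1{b_n}\big(X_{(j-i)\bmod n}\big)_{i,j=0}^{n-1}.$$
As in [2], the test functions are real polynomials $P_d(x)=\sum_{k=2}^d a_kx^k$ with $a_d\neq0$. We write
$$L(x)=\mathbb E\big[X^2;\,|X|\le x\big].$$
If $X$ has mean zero, variance one and all moments, and $b_n=\sqrt n$, then [2, Theorem 1] gives
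$$\frac{\operatorname{Tr}P_d(C_n)}{\sqrt n}\xrightarrow{d}N\Big(0,\sum_{k=2}^d a_k^2\,k!\Big).\tag{1}$$
(The further combinatorial factor computed in the proof in [2] equals one, and the mean of the trace is bounded.) Our first result answers the question.

**Theorem 1.** *The following are equivalent.*

*(a) There are $b_n>0$ and real numbers $e_{n,k}$ such that, for every $k\ge2$, $(\operatorname{Tr}C_n^k-e_{n,k})/\sqrt n$ converges in distribution to a non-degenerate law.*

*(b) $X$ is integrable with mean zero, and there is $\beta\in[0,\infty)$ such that $L(x^u)/L(x)\to u^\beta$ as $x\to\infty$, for every $u>0$.*

*In this case every sequence $b_n$ as in (a) is asymptotic to a positive multiple of $\sqrt{nL(\sqrt n)}$. For $b_n=\sqrt{nL(\sqrt n)}$ and every $P_d$,*
$$\frac{\operatorname{Tr}P_d(C_n)}{\sqrt n}\xrightarrow{d}N\Big(0,\sum_{k=2}^d a_k^2\,k!\,\theta_k(\beta)\Big),\qquad \theta_k(\beta)=\mathbb P(\xi_1+\dots+\xi_k\le k-1),\tag{2}$$
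*where the $\xi_l$ are independent, take values in $[0,1]$, and satisfy $\mathbb P(\xi_l\le u)=u^\beta$ for $0<u\le1$.*

Every $\beta\ge0$ occurs: take $X$ centred with $\mathbb P(|X|>x)\sim x^{-2}(\log x)^{\beta-1}$. Different values of $\beta$ give different families of limits, even after rescaling $C_n$. Indeed $\theta_k(\beta)^{1/k}\to1$, while $\theta_2(\beta)=\Gamma(1+\beta)^2/\Gamma(1+2\beta)$ is strictly decreasing.

For Student's law with two degrees of freedom we have $\beta=1$ and $b_n\sim\sqrt{n\log n}$. The limiting variance is then
$$\sum_{k=2}^d a_k^2\,(k!-1).$$
Thus (1) can fail for an input that obeys the classical CLT. The universality class of [2] is the class $\beta=0$. It contains some laws of infinite variance, and two traces are enough to recognise it.

**Corollary 2.** *If $\mathbb EX=0$ and $L(x^2)/L(x)\to1$, then (1) holds with $b_n=\sqrt{nL(\sqrt n)}$. Conversely, suppose that for some $b_n$ and $e_{n,k}$ we have $(\operatorname{Tr}C_n^k-e_{n,k})/\sqrt n\xrightarrow{d}N(0,k!)$ for $k=2$ and $k=3$. Then $\mathbb EX=0$ and $L(x^2)/L(x)\to1$.*

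Both statements rest on an approximation which is valid for every centred law in the domain of attraction of the normal law.

**Theorem 3.** *Suppose that $\mathbb EX=0$, that $L$ is slowly varying, and that*
$$b_n\to\infty,\qquad nL(b_n)/b_n^2\to1.\tag{3}$$
*Let $\hat X_1,\hat X_2,\dots$ be independent with distribution function $L(x)/L(b_n)$ on $[0,b_n]$, and put*
$$\theta_{n,k}=\mathbb P\big(\hat X_1\cdots\hat X_k\le b_n^k/\sqrt n\big).$$
*Then, for every $P_d$ and every real $t$,*
$$\mathbb E\exp\Big(\frac{\mathrm it\operatorname{Tr}P_d(C_n)}{\sqrt n}\Big)-\exp\Big(-\frac{t^2}2\sum_{k=2}^d a_k^2\,k!\,\theta_{n,k}\Big)\longrightarrow0.$$

The loss of variance comes from the circulant structure. Only $n^{k-1}$ of the $n^k$ products $X_{i_1}\cdots X_{i_k}$ enter the trace. With high probability none of these exceeds $b_n^k/\sqrt n$, although larger products may carry a positive share of the truncated second moment.

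We next turn to total variation. In [2, Theorem 4], this mode of convergence is derived from Chatterjee's second order Poincaré inequality [8], for symmetric subgaussian inputs that are smooth functions of a Gaussian variable. The general invariance principles of Nourdin and Poly [16] and of Bally and Caramellino [3] require an absolutely continuous component. For circulant traces a dimension condition is enough.

**Theorem 4.** *Let $d\ge2$ and $b_n=\sqrt{nL(\sqrt n)}$.*

*(i) Suppose that $X$ satisfies condition (b) of Theorem 1, and that its law is not concentrated on a Borel set of Hausdorff dimension at most $1/d$. Then (2) holds in total variation.*

*(ii) There is a bounded symmetric $X$, whose law gives no mass to sets of dimension less than $1/d$, such that the law of $\operatorname{Tr}C_n^d$ is singular for every $n$.*

For example, the centred middle-third Cantor law satisfies (i) for all $d\ge2$. With the input of (ii), the normalised trace of $C_n^{d+1}$ converges in total variation, while that of $C_n^d$ does not.

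**Remark 5.** Unlike [2], we consider only identically distributed inputs. For $k=2$ the trace is essentially a sum of independent products, so this case of Theorem 3 belongs to the classical theory; see Maller [14] on products in the normal domain of attraction. The exponent $1/d$ comes from a theorem of Orponen, de Saxcé and Shmerkin [18], and the example in Theorem 4(ii) adapts their Example 1.13.

Section 2 contains the proof of Theorem 3, by the moment method applied after the inputs have been sorted by size. Theorem 1 and Corollary 2 are proved in Section 3, and Theorem 4 in Section 4.

## 2. Proof of Theorem 3

We begin with notation. The letters $c,C$ denote positive constants that do not depend on $n$, and we often write $b$ for $b_n$. Let
$$A_k=\{(i_1,\dots,i_k)\in\{0,\dots,n-1\}^k:\ i_1+\dots+i_k\equiv0 \bmod n\},\qquad T_k=\sum_{A_k}X_{i_1}\cdots X_{i_k}.$$
By the trace formula of [2],
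$$W_{n,k}:=n^{-1/2}\operatorname{Tr}C_n^k=\sqrt n\,b^{-k}T_k .$$

For vectors $z^1,\dots,z^k\in\mathbb R^n$, the sum $\sum_{A_k}z^1_{i_1}\cdots z^k_{i_k}$ is the average, over all frequencies, of the product of their discrete Fourier transforms. Adding a constant to a vector changes only the frequency zero. Hence, if each $z^l-y^l$ is a constant vector,
$$\sum_{A_k}\prod_l z^l_{i_l}-\sum_{A_k}\prod_l y^l_{i_l}=\frac1n\Big(\prod_l\sum_i z_i^l-\prod_l\sum_i y_i^l\Big).\tag{4}$$

**Result 6** ([10, VIII.9 and XVII.5]). *$X$ is in the domain of attraction of the normal law if and only if $L$ is slowly varying. In that case, as $x\to\infty$,*
$$\mathbb E[|X|^r;|X|>x]=o(x^{r-2}L(x))\quad(0\le r<2),\qquad \mathbb E[|X|^r;|X|\le x]=o(x^{r-2}L(x))\quad(r>2).$$
*Moreover, sequences satisfying (3) exist, and they obey $b_n=n^{1/2+o(1)}$. If also $\mathbb EX=0$, then $b_n^{-1}\sum_{i<n}X_i\xrightarrow{d}N(0,1)$.*

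Fix an integer $m$. A *box* is a tuple $\mathbf j=(j_1,\dots,j_k)\in\{1,\dots,m\}^k$ with $2\le k\le d$. In the next lemma $n$ may run along a subsequence.

**Lemma 7.** *For each $n$, let $(Y_i^1,\dots,Y_i^m)$, $0\le i<n$, be i.i.d. bounded centred vectors. Suppose there are constants $p_j$, and numbers $\rho_j\in(0,1]$ depending on $n$, such that*
$$n\,\mathbb EY_0^jY_0^{j'}\to p_j\mathbf 1_{j=j'},\qquad n\,\mathbb E|Y_0^j|^r=o(\rho_j^{\,r-2})\quad(r=3,4,\dots).$$
*Put $S_{\mathbf j}=\sqrt n\sum_{A_k}Y^{j_1}_{i_1}\cdots Y^{j_k}_{i_k}$ and $p_{\mathbf j}=p_{j_1}\cdots p_{j_k}$.*

*(i) For any two boxes, $\mathbb ES_{\mathbf j}S_{\mathbf j'}$ converges to $p_{\mathbf j}$ times the number of permutations of the coordinates that turn $\mathbf j$ into $\mathbf j'$. This number is zero if the lengths differ.*

*(ii) The variables $S_{\mathbf j}$ whose boxes satisfy $\rho_{j_1}\cdots\rho_{j_k}\le n^{-1/2}$ for all large $n$ converge jointly to a centred Gaussian vector with these covariances.*

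We postpone the proof of the lemma and first deduce the theorem.

*Proof of Theorem 3.* We choose levels $0=x_0\le x_1\le\dots\le x_m=b$ as follows.

If $\mathbb EX^2=\infty$, fix any $m\ge2$, put $p_j=1/m$, and let $x_j=\inf\{x:L(x)\ge jL(b)/m\}$ for $0<j<m$. Then $x_1\to\infty$ and $L(x_j/2)<jL(b)/m\le L(x_j)$. Slow variation gives $L(x_j)/L(b)\to j/m$, and hence $x_{m-1}/b\to0$.

If $\mathbb EX^2<\infty$, take $m=2$, $x_1=n^{1/8}$, $p_1=1$ and $p_2=0$.

With $\rho_j=x_j/b$, in both cases
$$x_1\to\infty,\qquad \rho_{m-1}\to0,\qquad \mathbb P(x_{j-1}<\hat X_1\le x_j)\to p_j .$$

Define
$$Z_i^j=b^{-1}X_i\mathbf 1\{x_{j-1}<|X_i|\le x_j\},\qquad Y_i^j=Z_i^j-\mathbb EZ_i^j.$$
For every $j$ we have $|\mathbb EZ_0^j|\le b^{-1}\mathbb E[|X|;|X|>x_1]=o(1/b)$, where the case $j=1$ uses $\mathbb EX=0$. Since $n/b^2\sim1/L(b)$ and $L(x_j)\le L(b)$, Result 6 shows that the hypotheses of Lemma 7 hold. It also gives, for $j\ge2$,
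$$n\,\mathbb P(Z_0^j\ne0)=o(\rho_{j-1}^{-2}),\qquad n\,|\mathbb EZ_0^j|=o(\rho_{j-1}^{-1}).\tag{5}$$
In the same way $n\mathbb P(|X|>b)\to0$ and $n\sum_j\mathbb EZ_0^j\to0$. As $\sum_iY_i^j=O_{\mathbb P}(1)$, identity (4) yields
$$W_{n,k}=\sum_{\mathbf j\in\{1,\dots,m\}^k}S_{\mathbf j}+o_{\mathbb P}(1).$$

Call a box *low* if $\prod_l\rho_{j_l}\le n^{-1/2}$, *high* if $\prod_l\rho_{j_l-1}>n^{-1/2}$, and a *boundary* box otherwise. The three families are invariant under permutations of the coordinates. By splitting the integers into finitely many subsequences, we may assume that the families do not depend on $n$.

*High boxes.* Here every $j_l\ge2$. There are $O(n^{r-1})$ elements of $A_k$ with exactly $r$ distinct coordinates. By (5), for each of them the product $\prod_lZ_{i_l}^{j_l}$ is non-zero with probability
$$o\Big(n^{-r}\prod_l\rho_{j_l-1}^{-2}\Big)=o(n^{1-r}).$$
So $\sum_{A_k}\prod_lZ^{j_l}_{i_l}=0$ with probability tending to one. Also, for $j\ge2$, both $\sum_iY_i^j$ and $\sum_iZ_i^j$ are $o_{\mathbb P}(\rho_{j-1}^{-1})$. Therefore (4) gives
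$$S_{\mathbf j}=o_{\mathbb P}\Big(n^{-1/2}\prod_l\rho_{j_l-1}^{-1}\Big)=o_{\mathbb P}(1).$$

*Boundary boxes.* Let $w_k$ be the sum of $p_{\mathbf j}$ over the boundary boxes of length $k$. If $\mathbf j$ is a boundary box, then every box $\mathbf j+r(1,\dots,1)$ with $r\ge1$ is high. So there are at most $km^{k-1}$ boundary boxes, and $w_k\le k/m$ when the variance is infinite. When the variance is finite, the box $(1,\dots,1)$ is low and $w_k=0$. By Lemma 7(i), the second moment of the sum of $S_{\mathbf j}$ over the boundary boxes of length $k$ tends to $k!\,w_k$.

*Low boxes.* Let $w_k'$ be the sum of $p_{\mathbf j}$ over the low boxes of length $k$. By Lemma 7(ii), the low boxes contribute to $\sum_ka_kW_{n,k}$ a term converging to $N(0,\sum_ka_k^2k!\,w_k')$. The definition of $\theta_{n,k}$ shows that
$$w_k'-o(1)\le\theta_{n,k}\le w_k'+w_k+o(1).$$

This proves the theorem when the variance is finite. Otherwise, the difference in the statement has upper limit at most $Cm^{-1/2}$ in modulus, with $C$ independent of $m$. Let $m\to\infty$. ∎

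*Proof of Lemma 7.* Take boxes $\mathbf j^1,\dots,\mathbf j^q$ and expand $\mathbb E\prod_{u\le q}S_{\mathbf j^u}$. The factors are labelled by positions $(u,l)$, and we call $u$ the row of the position. Group the terms by the partition $\pi$ of the positions according to equal indices. Only partitions without singletons contribute.

Let $M_{u,V}$ be the number of positions of row $u$ in the block $V\in\pi$, and let $R$ be the rank of $M$ over $\mathbb Q$. The vector $\mathbf i$ of indices attached to the blocks solves $M\mathbf i\equiv0 \bmod n$. By the Smith normal form, there are $O(n^{|\pi|-R})$ solutions. So $\pi$ contributes
$$O(n^{q/2-R})\prod_{V\in\pi}n\,\Big|\mathbb E\prod_{(u,l)\in V}Y_0^{j^u_l}\Big|.\tag{6}$$
The factor of a block of size two is $O(1)$. By Hölder's inequality, the factor of a block of size $s\ge3$ is $o\big(\prod_{(u,l)\in V}\rho_{j_l^u}^{1-2/s}\big)$.

Let $s_u\ge2$ be the least size of a block meeting row $u$, and choose such a block $V_u$. We claim that
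$$R\ge\sum_u 1/s_u.\tag{7}$$
We use the random ordering argument familiar from the Caro–Wei bound on independent sets. Order the rows uniformly at random, and keep $u$ if it comes first among the rows meeting $V_u$. This has probability at least $1/s_u$. The kept rows and their columns $V_u$ form a triangular matrix with non-zero diagonal, which proves (7).

Suppose that $\pi$ has a block of size at least three. If the boxes are as in (ii), then (6) is
$$o\Big(n^{q/2-R}\prod_u\Big(\prod_l\rho_{j^u_l}\Big)^{1-2/s_u}\Big)=o\big(n^{\sum_u1/s_u-R}\big)=o(1).$$
If $q=2$ and the boxes are arbitrary, then (6) is $o(1)$ because $R\ge1$.

Now let $\pi$ be a pairing, viewed as a multigraph on the rows. The rank is additive over connected components, and a component with $v$ rows has rank at least $\max(1,v-1)$. A component with two rows and a loop has rank two. Thus $R>q/2$, and (6) tends to zero, unless the rows split into couples and $\pi$ matches the positions of the two rows in each couple bijectively.

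For such a pairing, the number of admissible choices of distinct indices is $(1+o(1))n^{|\pi|-q/2}$. Indeed $|A_k|=n^{k-1}$, and for $k\ge2$ the coordinates of a uniform element of $A_k$ are uniformly distributed and are distinct with probability $1-O(1/n)$. Summing over these pairings gives (i) when $q=2$, and Wick's formula for general $q$. The method of moments gives (ii). ∎

## 3. Proof of Theorem 1

The main task is the necessity of (b), which we divide between two lemmas. The first uses only the second and third powers.

**Lemma 8.** *Suppose that, after subtracting suitable constants, $W_{n,2}$ converges to a non-degenerate law and $W_{n,3}$ is tight. Then $L$ is slowly varying, $L(x^2)=O(L(x))$ and $\mathbb EX=0$. Moreover $b_n\asymp b_n^*$, where $b_n^*$ is a sequence satisfying (3).*

The second is a statement of Mercerian type, in the terminology of [7, Chapter 5].

**Lemma 9.** *In the setting of Theorem 3, suppose that $L(x^2)=O(L(x))$ and that $\theta_{n,k}$ converges for every $k\ge2$. Then condition (b) holds.*

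We first show how the theorem and its corollary follow.

*Proof of Theorem 1.* Assume (b). For $u>1$ and large $x$ we have $L(x)\le L(2x)\le L(x^u)$, so $L$ is slowly varying. For $b_n=\sqrt{nL(\sqrt n)}$ we have $\log b_n\sim\frac12\log n$. Hence $L(b_n)\sim L(\sqrt n)$, and (3) holds. By (b), $\log\hat X_1/\log b_n$ converges in law to $\xi_1$. Since $\xi_1+\dots+\xi_k$ has no atom at $k-1$, we get $\theta_{n,k}\to\theta_k(\beta)>0$. Theorem 3 now gives (2), and hence (a).

Assume (a). By Lemma 8, Theorem 3 applies with the sequence $b_n^*$, which we use to define $\theta_{n,k}$. Put $c_n=(b_n^*/b_n)^2\asymp1$. Along any subsequence on which $c_n$ and $\theta_{n,k}$ converge, $W_{n,k}$ tends to $N(0,k!\lim c_n^k\theta_{n,k})$. The limit in (a) is a translate of this law, so there are constants $v_k$ with
$$c_n^k\theta_{n,k}\to v_k\in(0,\infty).\tag{8}$$
In particular $\theta_{n,2}\ge\varepsilon>0$ for large $n$. Also $\theta_{n,2}\le\theta_{n,k}\le1$, because $\hat X_l\le b_n^*$. Every limit point $c_\infty$ of $c_n$ therefore satisfies $\varepsilon c_\infty^k\le v_k\le c_\infty^k$ for all $k$, so $c_\infty=\lim_k v_k^{1/k}$.

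Thus $c_n$ converges, and by (8) so does every $\theta_{n,k}$. Lemma 9 gives (b). Finally, (b) and (3) give $b_n^*\sim\sqrt{nL(\sqrt n)}$, which proves the assertion about $b_n$. ∎

*Proof of Corollary 2.* By monotonicity, $L(x^2)/L(x)\to1$ is equivalent to the limit in (b) with $\beta=0$. Since $\theta_k(0)=1$, the first assertion follows.

For the converse, the argument leading to (8) gives $\mathbb EX=0$, $c_n^2\theta_{n,2}\to1$ and $c_n^3\theta_{n,3}\to1$. Since $\theta_{n,2}\le\theta_{n,3}\le1$, it follows that $c_n\to1$ and $\theta_{n,2}\to1$. For large $n$,
$$\mathbb P\big(\hat X_1>(b_n^*)^{2/3}\big)^2\le1-\theta_{n,2},$$
so $L((b_n^*)^{2/3})\sim L(b_n^*)$. As $\log b^*_{n+1}\sim\log b^*_n$, monotonicity gives $L(x^{3/4})\sim L(x)$. Three iterations finish the proof. ∎

For Lemma 8 we need a classical fact and a way to isolate a multilinear part of the trace. Put
$$L_2(x)=\mathbb E[X_1^2X_2^2;\,|X_1X_2|\le x].$$

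**Result 10** ([10, XVII.5]). *Suppose that the sum of $n$ independent copies of $X_1X_2$, centred by constants and divided by $B_n>0$, has a non-degenerate limit law. Then $L_2$ is regularly varying of index $2-\alpha$ for some $\alpha\in(0,2]$, the ratio $nL_2(B_n)/B_n^2$ has a positive finite limit, and $B_n=n^{1/\alpha+o(1)}$. If $\alpha<2$, then $\mathbb E|X_1X_2|^r=\infty$ for all $r>\alpha$.*

Let $\tilde X_i^r$ be independent copies of $\tilde X=X_0-X_1$. For $k\ge2$ and $h\ge1$ define
$$F_{k,h}=\sum_{i_1,\dots,i_{k-1}=1}^h\tilde X^1_{i_1}\cdots\tilde X^{k-1}_{i_{k-1}}\tilde X^k_{i_1+\dots+i_{k-1}},\qquad \Sigma_h=\sum_{i=1}^h(\tilde X_i^1)^2,$$
and let $Q_{k,h}$ be the sum of the squares of the terms of $F_{k,h}$.

Let $(X_i')$ be an independent copy of $(X_i)$, and let $I_1,\dots,I_k$ be disjoint subsets of $\{0,\dots,n-1\}$. For $\omega\in\{0,1\}^k$, form $X^\omega$ by replacing $X_i$ with $X_i'$ on those $I_r$ for which $\omega_r=1$. For a function $f$ of the input, put $\Delta f=\sum_\omega(-1)^{|\omega|}f(X^\omega)$.

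**Lemma 11.** *(i) Let $m\ge1$ be an integer with $n\ge2k^3hm^{k-1}$. The sets $I_r$ can be chosen so that $\Delta T_l=0$ for $l<k$, and $\Delta T_k/k!$ is a sum of $m$ copies of $F_{k,h}$ built from disjoint sets of the variables $X_i-X_i'$.*

*(ii) $\mathbb P(F_{k,h}^2\ge Q_{k,h}/2\mid Q_{k,h})\ge9^{-k}/4$.*

*(iii) If $\mathbb P(Q_{k,h}\ge q)\ge2\varepsilon$, then $\mathbb P(Q_{k+1,h}\ge\varepsilon q\Sigma_h\mid\Sigma_h)\ge\varepsilon$.*

*(iv) There is $c>0$, depending only on the law of $X$, such that for all $x>0$,*
$$\mathbb Ee^{-\Sigma_h/x^2}\le e^{-ch\,\mathbb E\min(X^2/x^2,1)},\qquad \mathbb Ee^{-Q_{2,h}/x^2}\le e^{-chL_2(x)/x^2}.$$

*Proof.* (i) The operator $\Delta$ annihilates every monomial that misses one of the sets $I_r$. Thus $\Delta T_l=0$ for $l<k$, and $\Delta T_k/k!$ is the sum of $\prod_r(X_{i_r}-X'_{i_r})$ over $A_k\cap(I_1\times\dots\times I_k)$.

Put $H=khm^{k-1}$. With $g$ ranging over $\{0,\dots,m-1\}$, let
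$$I_r=\{rH+khm^{r-1}g+i:\ 1\le i\le h\}\qquad(r<k),$$
$$I_k=\Big\{n-\tbinom k2H-kh(1+m+\dots+m^{k-2})g-i:\ 1\le i\le(k-1)h\Big\}.$$
These sets are disjoint, because $I_r\subset(rH,(r+1)H]$ for $r<k$ and $n\ge2k^2H$. The elements with parameters $(g_r,i_r)$, $1\le r\le k$, have sum
$$n+kh\sum_{r<k}m^{r-1}(g_r-g_k)+(i_1+\dots+i_{k-1}-i_k).$$
This is within $H$ of $n$, and the last bracket is smaller than $kh$ in modulus. By uniqueness of expansions in base $m$, the sum is divisible by $n$ exactly when $g_1=\dots=g_k$ and $i_k=i_1+\dots+i_{k-1}$. Each value of $g$ gives one copy of $F_{k,h}$.

(ii) Given all the $|\tilde X_i^r|$, the variable $F_{k,h}$ is a multilinear polynomial of degree $k$ in independent signs, with second moment $Q_{k,h}$. By Bonami's lemma [17, Chapter 9], its fourth moment is at most $9^kQ_{k,h}^2$. Apply the Paley–Zygmund inequality.

(iii) Write $Q_{k+1,h}=\sum_i(\tilde X_i^1)^2Q^{(i)}$. Each $Q^{(i)}$ has the law of $Q_{k,h}$, and the family $(Q^{(i)})$ is independent of $(\tilde X_i^1)$. Condition on $(\tilde X_i^1)$, with $\Sigma_h>0$. The average of the indicators $\mathbf 1\{Q^{(i)}\ge q\}$ with weights $(\tilde X_i^1)^2/\Sigma_h$ lies in $[0,1]$ and has mean at least $2\varepsilon$. So it is at least $\varepsilon$ with probability at least $\varepsilon$.

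(iv) The law of $X$ charges two disjoint compact intervals. Hence there is $c_0\in(0,1)$ with $\mathbb P(|y-X|\ge c_0|y|)\ge c_0$ for all real $y$. Consequently
$$\mathbb E\min(z^2\tilde X^2,1)\ge c_0^3\,\mathbb E\min(z^2X^2,1)\quad\text{for all real }z.$$
Use this once for $\Sigma_h$ and twice for $Q_{2,h}$, together with $1-e^{-y}\ge\frac12\min(y,1)$ for $y\ge0$. ∎

Since $\mathbb Ee^{-Y}\ge e^{-\varepsilon}\mathbb P(Y<\varepsilon)$, part (iv) has the following consequence. For each $c_1>0$ there is $\varepsilon>0$ such that
$$\frac{hL(x)}{x^2}\ge c_1\ \Rightarrow\ \mathbb P(\Sigma_h\ge\varepsilon x^2)\ge2\varepsilon,\qquad \frac{hL_2(x)}{x^2}\ge c_1\ \Rightarrow\ \mathbb P(Q_{2,h}\ge\varepsilon x^2)\ge2\varepsilon.\tag{9}$$

*Proof of Lemma 8.* Put $B=b^2/\sqrt n$ and $\Lambda=b^2/n$, so that $B^2=n\Lambda^2$.

*Step 1: the second power.* We have
$$BW_{n,2}=2\sum_{1\le i<n/2}X_iX_{n-i}+X_0^2+X_{n/2}^2,$$
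where the last term is absent for odd $n$. The summands are independent and $X_1X_2$ is non-degenerate. So the concentration function of the sum tends to zero, which forces $B\to\infty$. The last two terms are therefore negligible. Result 10, applied along the odd and the even integers, gives
$$L_2(B)\asymp\Lambda^2,\qquad b=n^{\gamma+o(1)},\quad\gamma=\frac1{2\alpha}+\frac14 .\tag{10}$$

*Step 2: the third power.* Apply Lemma 11(i) with $k=3$, $m=1$ and $h=\lfloor n/54\rfloor$. We have $W_{n,3}=T_3/(bB)$, and $\Delta$ annihilates constants, so $F_{3,h}/(bB)$ is tight. By part (ii), $Q_{3,h}/(bB)^2$ is tight.

By (9) and (10), $\mathbb P(Q_{2,h}\ge\varepsilon B^2)\ge2\varepsilon$ for large $n$. Part (iii) then shows that $\Sigma_h/b^2$ is tight. From part (iv) we conclude that
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ n\,\mathbb E\min\Big(\frac{X^2}{K^2b^2},1\Big)=0.\tag{11}$$

*Step 3: the growth of $L$.* If $|X_1X_2|\le B$, then one factor is at most $\sqrt B$ in modulus. Hence
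$$L_2(B)\le2L(Kb)L(\sqrt B)+2\Lambda^2\,n\mathbb P(|X|>Kb).$$
By (10) and (11), we can fix $K\ge1$ so that, for large $n$, the last term is at most $L_2(B)/2$ and $L(Kb)\le C\Lambda$. Then $L(\sqrt B)\ge c\Lambda$. Since $\sqrt B=bn^{-1/4}$,
$$L(bn^{-1/4})\asymp L(b)\asymp b^2/n.\tag{12}$$
Choose $\gamma-\frac14<\gamma_1<\gamma_2<\gamma$. Then (12) gives $L(n^{\gamma_2})\le CL(n^{\gamma_1})$ for large $n$. By monotonicity, $L(x^{1+\delta})=O(L(x))$ for some $\delta>0$, and iteration gives $L(x^2)=O(L(x))$.

*Step 4: slow variation.* By Step 3, $L(x)$ is bounded by a power of $\log x$ for large $x$. So $X$ and $X_1X_2$ have finite moments of every order less than two. Thus $\alpha=2$, and $L_2$ is slowly varying. Also
$$L_2(x^2)\le L(x^5)^2+2x^4\,\mathbb P(|X|>x^5)=O(L(x)^2).$$
It follows that
$$(L(2x)-L(x))^2\le L_2(4x^2)-L_2(x^2)=o(L(x)^2),$$
so $L$ is slowly varying.

*Step 5: the mean.* Let $\eta=\mathbb EX$. The variable $X-\eta$ is also in the normal domain of attraction, and its truncated second moment is comparable to $L$ at infinity. Let $b_n^*$ satisfy (3) for $X-\eta$. Since $x^2/L(x)$ is regularly varying of index two, (12) gives $b_n\asymp b_n^*=n^{1/2+o(1)}$.

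Put $N_n=\sum_{i<n}(X_i-\eta)/b_n^*$, which tends in law to $N(0,1)$. By (4), and Theorem 3 applied to $X-\eta$,
$$T_3=n^2\eta^3+3\eta^2nb_n^*N_n+3\eta(b_n^*N_n)^2+O_{\mathbb P}(b^3/\sqrt n).$$
If $\eta\ne0$, then $T_3$ has non-degenerate fluctuations on the scale $nb_n^*=n^{3/2+o(1)}$. By hypothesis its fluctuations are tight on the scale $b^3/\sqrt n=n^{1+o(1)}$. Hence $\eta=0$. ∎

*Proof of Lemma 9.* We start with an elementary estimate. Let $V,V_1,V_2,\dots\ge0$ be i.i.d., with $\mathbb P(V\le v)/v\to\gamma\in[0,\infty)$ as $v\downarrow0$. Then
$$\big(k!\,\mathbb P(V_1+\dots+V_k\le1)\big)^{1/k}\to\gamma\qquad(k\to\infty),\tag{13}$$
and the same holds with a strict inequality in the event.

For the upper bound, the probability is at most $(e\,\mathbb Ee^{-kV})^k$, and $\mathbb Ee^{-kV}=(\gamma+o(1))/k$. For the lower bound, let $0<\gamma'<\gamma$, and choose $\delta\in(0,1)$ with $\mathbb P(V\le v)\ge\gamma'v$ on $[0,\delta]$. The quantile coupling gives
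$$\mathbb P\Big(\sum_{l\le k} V_l<1\Big)\ge\gamma'^{\,k}\operatorname{vol}\Big\{v\in[0,\delta]^k:\sum_l v_l<1\Big\}\ge\frac{\gamma'^{\,k}}{k!}\big(1-k(1-\delta)^k\big).$$
This proves (13).

Put $U(t)=L(e^t)$ and $\theta_k=\lim_n\theta_{n,k}$. The function $U$ is non-decreasing and $U(2t)=O(U(t))$. By Helly's theorem, every sequence $t_r\to\infty$ has a subsequence along which
$$U(xt_r)/U(t_r)\to G(x)\in(0,\infty)\quad\text{for all }x>0.$$
Here $G$ is non-decreasing and $G(1)=1$. It suffices to show that $G(x)=x^\beta$, with $\beta$ independent of the subsequence.

Let $x$ be a continuity point of $G$. Since $\log b_n\sim\frac12\log n$, we can choose $n_r$ with $\log b_{n_r}\sim xt_r$. Along $n_r$, the variable $1-\log\hat X_1/\log b_n$ converges in law to a variable $V\in[0,1]$ such that
$$\mathbb P(V\ge v)=G(x(1-v))/G(x)$$
whenever $0<v<1$ and $G$ is continuous at $x(1-v)$. By the portmanteau theorem,
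$$\mathbb P(V_1+\dots+V_k<1)\le1-\theta_k\le\mathbb P(V_1+\dots+V_k\le1).\tag{14}$$

If $G$ is differentiable at $x$, then (13) and (14) give
$$\frac{xG'(x)}{G(x)}=\lim_{k\to\infty}\big(k!(1-\theta_k)\big)^{1/k}=:\beta.\tag{15}$$
A monotone function is differentiable almost everywhere. So this limit exists and is finite, and it does not depend on the subsequence.

It remains to exclude a singular part of $G$. By (14) and (15), at every continuity point $x$ we have $\mathbb P(V<1/k)\le(1-\theta_k)^{1/k}\le C/k$, with $C$ independent of $x$ and $k$. Thus
$$G(x(1-1/k))\ge(1-C/k)\,G(x)$$
whenever both arguments are continuity points. For $x$ outside a countable set, this inequality can be iterated any number of times, for every $k>C$. Letting $k\to\infty$ gives $G(y)\ge(y/x)^CG(x)$ for $0<y<x$, and monotonicity extends this to all $x$. Hence $G$ is locally Lipschitz, and (15) integrates to $G(x)=x^\beta$. ∎

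## 4. Proof of Theorem 4

The dimension condition enters through the following theorem.

**Result 12** ([18, Corollary 1.10]). *Let $d\ge2$ and $1/d<s\le1$. Let $\nu$ be a compactly supported probability measure on $\mathbb R$ with $\iint|x-y|^{-s}\,d\nu(x)\,d\nu(y)<\infty$. Then the characteristic function of a product of $d$ independent variables with law $\nu$ is $O(|\tau|^{-\delta})$ as $|\tau|\to\infty$, for some $\delta>0$.*

Assume (b), and put
$$\kappa_h=b_h^d/\sqrt h=h^{(d-1)/2}L(\sqrt h)^{d/2}.$$
This sequence is non-decreasing and regularly varying of index $(d-1)/2$. Let $W=n^{-1/2}\operatorname{Tr}P_d(C_n)$ and $\varphi_n(t)=\mathbb Ee^{\mathrm itW}$. The part of $W$ of degree $d$ is $a_dT_d/\kappa_n$, and we write $\tau=d!\,a_dt/\kappa_n$.

One application of the Cauchy–Schwarz inequality for each of the sets $I_1,\dots,I_d$ gives
$$|\varphi_n(t)|^{2^d}\le\mathbb Ee^{\mathrm it\Delta W}.\tag{16}$$
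This is the Weyl differencing inequality, used for characteristic functions by Götze [11] and Berkowitz [6], among others. It requires only that the inputs be independent.

**Lemma 13.** *Assume (b). There are $\tau_1,c,C>0$ such that, for large $n$,*
$$|\varphi_n(t)|\le C\exp(-c|t|^{1/d^2})\qquad\text{whenever }|\tau|\le\tau_1.$$

We use this lemma now and prove it at the end of the section.

*Proof of Theorem 4.* (i) Let $\mu$ be the law of $X$. The set of $x$ with $\sup_{r>0}r^{-s}\mu([x-r,x+r])=\infty$ has dimension at most $s$ [9, Proposition 4.9]. If these sets had full measure for all $s>1/d$, a countable intersection of them would contradict the hypothesis.

So, for some $s>1/d$, the supremum is bounded on a bounded set of positive measure. Restricting $\mu$ to this set, we can write $\mu=p\nu+(1-p)\nu'$ with $0<p<1$. Here $\nu,\nu'$ are probability measures, $\nu$ has compact support, and $\nu(J)\le C|J|^s$ for all intervals $J$.

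The symmetrisation of $\nu$ obeys the same bound, so it has finite energy of every order less than $s$. Let $\psi\ge0$ be the characteristic function of a product of $d$ independent variables with this symmetrised law. Result 12 gives $\psi(\tau)=O(|\tau|^{-\delta})$. In particular the product is not a lattice variable, and $\sup_{|\tau|\ge\tau_1}\psi(\tau)<1$.

Generate $X_i$ from $\nu$ if $\chi_i=1$ and from $\nu'$ otherwise, where the $\chi_i$ are independent Bernoulli variables with mean $p$. Use the sets of Lemma 11(i) with $k=d$, $h=1$ and $m=\lfloor(n/(2d^3))^{1/(d-1)}\rfloor$. Then $\Delta T_d/d!$ is a sum of $m$ products of $d$ differences, on disjoint sets of indices.

Let $\Omega$ be the event that at least $p^dm/2$ of these products involve only indices with $\chi_i=1$. Then $\mathbb P(\Omega^c)\le e^{-cm}$. Put $\varphi_n^\Omega(t)=\mathbb E[e^{\mathrm itW};\Omega]$. Applying (16) conditionally on $(\chi_i)$, we obtain
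$$|\varphi_n^\Omega(t)|\le\psi(\tau)^{p^dm/2^{d+1}}.$$
Since $\kappa_n$ grows polynomially,
$$\int_{|\tau|>\tau_1}|\varphi_n^\Omega(t)|\,dt+\int_{|\tau|\le\tau_1}|\varphi_n^\Omega(t)-\varphi_n(t)|\,dt\le C\kappa_ne^{-cm}\to0.$$

By (2), Lemma 13 and dominated convergence, $\varphi_n^\Omega$ converges in $L^1(\mathbb R)$ to the characteristic function of the non-degenerate normal law in (2). So the measure $\mathbb P(W\in\cdot\,;\Omega)$ has a density converging uniformly to the normal density. As $\mathbb P(\Omega)\to1$, Scheffé's lemma gives convergence in total variation.

(ii) Put $l_j=(j+d+1)!$ for $j\ge1$. Let $D$ be the set of positive integers that lie in none of the intervals $(l_j,\,dl_j+j]$. The lower density of $D$ is $1/d$. With independent uniform signs $\epsilon_l$, set
$$X=\sum_{l\in D}\epsilon_l2^{-l}.$$
An interval of length $2^{-N}$ has probability at most $3\cdot2^{-|D\cap[1,N]|}$. Hence $\mathbb P(X\in J)\le C_s|J|^s$ for all intervals $J$ and every $0<s<1/d$. So sets of dimension less than $1/d$ have no mass.

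For every $j$, the variable $X$ is within $2^{-dl_j-j}$ of $2^{-l_j}\mathbb Z$. Fix $n$. Since $T_d$ is homogeneous of degree $d$ with integer coefficients, it is bounded and lies within $C_n'2^{-dl_j-j}$ of $2^{-dl_j}\mathbb Z$, for a constant $C'_n$. Thus its law is carried by a set of Lebesgue measure $O(2^{-j})$ for every $j$, and is therefore singular. ∎

*Proof of Lemma 13.* Lemma 11(i), with $k=d$, $m=1$ and $n=2d^3h$, together with (2), shows that $F_{d,h}/\kappa_h$ is tight as $h\to\infty$.

For a lower bound, put $x=b_h^2/\sqrt h=\sqrt h\,L(\sqrt h)$. By (b), for large $h$,
$$L_2(x)\ge L(\sqrt x)^2\ge cL(\sqrt h)^2=cx^2/h.$$
So by (9), each of the events $\{Q_{2,h}\ge\varepsilon b_h^4/h\}$ and $\{\Sigma_h\ge\varepsilon b_h^2\}$ has probability at least $2\varepsilon$. Induction with Lemma 11(iii) shows that $Q_{k,h}\ge c\,b_h^{2k}/h$ with probability at least $c$, for $2\le k\le d$. By Lemma 11(ii) and tightness, there are $\varepsilon',K>0$ and $h_0$ such that
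$$\mathbb P\big(\varepsilon'\le|F_{d,h}|/\kappa_h\le K\big)\ge\varepsilon'\qquad(h\ge h_0).$$
Consequently, for $h\ge h_0$,
$$0\le\mathbb Ee^{\mathrm i\tau F_{d,h}}\le1-c\qquad\text{if }\ \frac1{2K}\le|\tau|\kappa_h\le\frac1K.\tag{17}$$
The expectation is non-negative because $F_{d,h}$ is linear in the variables $\tilde X^1_i$, which have a non-negative characteristic function.

Enlarge $h_0$ so that $0<\kappa_{h+1}\le2\kappa_h$ for $h\ge h_0$, and put $\tau_1=1/(K\kappa_{h_0})$. For $0<|\tau|\le\tau_1$, let $h\ge h_0$ be the largest integer with $|\tau|\kappa_h\le1/K$. Then (17) applies, and $\kappa_n/\kappa_h\ge c|t|$.

If $|t|$ exceeds a suitable constant, this forces $h<n$. Regular variation gives $\kappa_n/\kappa_h\le C(n/h)^d$, so $n/h\ge c|t|^{1/d}$. We can therefore apply Lemma 11(i) with an integer $m\ge c|t|^{1/d^2}$. By (16) and (17),
$$|\varphi_n(t)|^{2^d}\le\big(\mathbb Ee^{\mathrm i\tau F_{d,h}}\big)^m\le(1-c)^m.$$
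This is the required bound for large $|t|$. Bounded values of $t$ are covered by increasing $C$. ∎

## References

1. K. Adhikari and K. Saha, *Fluctuations of eigenvalues of patterned random matrices*, J. Math. Phys. 58 (2017), no. 6.
2. K. Adhikari and K. Saha, *Universality in the fluctuation of eigenvalues of random circulant matrices*, arXiv:1708.02726.
3. V. Bally and L. Caramellino, *Total variation distance between stochastic polynomials and invariance principles*, arXiv:1705.05194.
4. F. Benaych-Georges, A. Guionnet and C. Male, *Central limit theorems for linear statistics of heavy tailed random matrices*, arXiv:1301.0448.
5. F. Benaych-Georges and A. Maltsev, *Fluctuations of linear statistics of half-heavy-tailed random matrices*, arXiv:1410.5624.
6. R. Berkowitz, *A local limit theorem for cliques in $G(n,p)$*, preprint, 2018.
7. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
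8. S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Related Fields 143 (2009), 1–40.
9. K. Falconer, *Fractal Geometry*, 2nd edition, Wiley, 2003.
10. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition, Wiley, 1971.
11. F. Götze, *Asymptotic expansions for bivariate von Mises functionals*, Z. Wahrsch. Verw. Gebiete 50 (1979), 333–355.
12. I. Jana and S. Rani, *Spectrum of random matrices with exploding moments*, arXiv:2604.26499.
13. Y. Li, G. Pan, J. Xie and W. Zhou, *Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices*, arXiv:2409.12536.
14. R. A. Maller, *A theorem on products of random variables, with application to regression*, Austral. J. Statist. 23 (1981), 177–185.
15. S. N. Maurya and K. Saha, *Process convergence of fluctuations of linear eigenvalue statistics of random circulant matrices*, arXiv:1909.00686.
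16. I. Nourdin and G. Poly, *An invariance principle under the total variation distance*, arXiv:1310.4266.
17. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
18. T. Orponen, N. de Saxcé and P. Shmerkin, *On the Fourier decay of multiplicative convolutions*, arXiv:2309.03068.
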